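# A Short Proof of the Convergence Rate for the Estimated Expectation of Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expectation of Integral Probability Metrics (EIPM) measures how strongly a learned representation depends on a continuous sensitive attribute. Kong, Kim and Kim introduced a kernel estimator of EIPM, and their main theorem gives its convergence rate. In this paper, we derive that theorem from two elementary lemmas. The first is a tail bound for a weighted mean, which controls every random term without treating numerators and denominators separately. The second bounds the average bias with one Taylor expansion. The proof covers the boundary of the support, which the original argument overlooks, and gives a sharper, non-asymptotic bound. We also state two conventions on which the original proof relies, and show that the theorem is false if either is dropped.

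## 1 Introduction

Group fairness asks that the decisions of a model be distributed similarly across the values of a sensitive attribute. Fair Representation Learning (FRL) pursues this goal by encoding the input as a feature vector that is nearly independent of the attribute [2], [3]. For a categorical attribute, one can check this property by comparing the empirical distributions of the groups. For a continuous attribute, each value is observed at most once, so nearby observations must be pooled.

Kong, Kim and Kim [1] treat the continuous case with EIPM, the average distance between the conditional and marginal distributions of the representation. They estimate it with kernel weights and use the estimate as a penalty in their FRL algorithm. Their main result [1, Theorem 4] bounds the estimation error with high probability.

Our purpose is to give a simpler proof of this result. The original proof splits the error at each sample point into four terms, estimates each of them separately, and then handles the average over the sample points. Two observations remove most of this work.

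First, a weighted mean exceeds a given level exactly when a single sum of independent variables is positive. The random denominator therefore needs no analysis of its own, and ordinary means are the special case of unit weights.

Second, EIPM is an average, so only the average bias matters. A shift of the attribute by $u$ leaves a Taylor remainder of order $u^2$ if it stays in the support. If it leaves the support, the error is of order $|u|$, but this happens with probability of order $|u|$. Both cases contribute $O(u^2)$.

The paper makes three contributions.

- We prove [1, Theorem 4] from two short lemmas, using no probabilistic inequality beyond those of Markov and Chebyshev and the union bound.
- We obtain an explicit finite-sample bound in which the covering radius and the confidence level are free. The uniform result [1, Theorem 5] follows in a few lines.
- We account for the boundary bias and make the necessary reading of the assumptions explicit.

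## 2 Preliminary

### 2.1 Notation

The input is $\boldsymbol X\in\mathcal X\subset\mathbb R^d$ and the sensitive attribute is $S\in\mathcal S\subset\mathbb R$. A measurable encoder $h:\mathcal X\to\mathcal Z\subset\mathbb R^m$ gives the representation $\boldsymbol Z=h(\boldsymbol X)$. We write $P$ for the law of $\boldsymbol Z$ and $P_s$ for its conditional law given $S=s$. The data $(\boldsymbol X_i,S_i)$, $1\le i\le n$, are independent copies of $(\boldsymbol X,S)$, and $\boldsymbol Z_i=h(\boldsymbol X_i)$.

The discriminators form a nonempty class $\mathcal V$ of measurable functions $v:\mathcal Z\to[-1,1]$. For a finite signed measure $\nu$, put
$$
\nu v=\int v\,d\nu,\qquad \|\nu\|_{\mathcal V}=\sup_{v\in\mathcal V}|\nu v|.
$$
This is a seminorm. As in [1], such suprema are taken to be measurable. The covering number $\mathcal N(\eta,\mathcal V)$ is the least number of supremum-norm balls of radius $\eta$ that cover $\mathcal V$.

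### 2.2 EIPM and its estimation

The integral probability metric [4] between two laws $Q$ and $Q'$ is $\|Q-Q'\|_{\mathcal V}$. The quantity studied in [1] and its estimator are
$$
\mathrm{EIPM}_{\mathcal V}(\boldsymbol Z;S)=\mathbb E\|P_S-P\|_{\mathcal V},
\qquad
\widehat{\mathrm{EIPM}}{}^{\gamma}_{\mathcal V}(\boldsymbol Z;S)=\frac1n\sum_{i=1}^n\|\widehat Q_i-\widehat P_i\|_{\mathcal V}.
$$
Here, for a kernel $k$ and a bandwidth $\gamma>0$,
$$
\widehat Q_i=\frac{\sum_{j\ne i}k\big((S_j-S_i)/\gamma\big)\,\delta_{\boldsymbol Z_j}}{\sum_{j\ne i}k\big((S_j-S_i)/\gamma\big)},
\qquad
\widehat P_i=\frac1{n-1}\sum_{j\ne i}\delta_{\boldsymbol Z_j}.
$$
If the denominator vanishes, we set $\widehat Q_i=\widehat P_i$. Both EIPM and its estimator lie in $[0,2]$.

### 2.3 Existing analyses

**Kernel estimators.** The weights in $\widehat Q_i$ are those of Nadaraya [5] and Watson [6]. Uniform bounds for kernel estimators are obtained by empirical process methods in [7]. Averaged Wasserstein errors of local empirical measures are studied in [8] under a Lipschitz assumption. It is classical that the Nadaraya–Watson estimator has bias of order $\gamma$ in a boundary region of width of order $\gamma$ [9].

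**The EIPM estimator.** The proof in [1] is the only proof of its convergence rate that we know. We keep four of its ingredients: the reverse triangle inequality, conditioning on the omitted observation, comparison with a smoothed conditional law, and a union bound over a cover of $\mathcal V$.

**Ratios.** Clearing a random denominator is Fieller's device [10]. It is also an instance of the usual treatment of monotone estimating equations [11], which is combined with exponential moments in [12]. Related exponential estimates for ratios appear in [13] and [14]. We use two further classical facts, both proved where they occur: the Massera–Schäffer inequality for normalized vectors [15], and Landau's bound on a first derivative [16]. None of these tools is claimed as new.

## 3 Theoretical analysis

This section states the results. The proofs are in Appendix A.

### 3.1 Convergence rate for a fixed encoder

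We number the assumptions as in [1].

**Assumption 1.** The kernel $k$ is an even probability density on $\mathbb R$, with $M:=\|k\|_\infty<\infty$ and $\sigma^2:=\int t^2k(t)\,dt<\infty$.

**Assumption 2.** The attribute $S$ has a density $p(s)$ on the interval $\mathcal S$, and $0<L_p<p(s)<U_p<\infty$ there. In particular, $\mathcal S$ has finite length $\ell>0$.

**Assumption 3.** The pair $(\boldsymbol X,S)$ has a density $p(\boldsymbol x,s)$ with respect to the product of a $\sigma$-finite measure $\mu$ on $\mathcal X$ and Lebesgue measure on $\mathcal S$. Each function $p(\boldsymbol x,\cdot)$ has a bounded second derivative on $\mathcal S$, and
$$
B:=\sup_{s\in\mathcal S}\int|\partial_s^2p(\boldsymbol x,s)|\,d\mu(\boldsymbol x)<\infty.
$$

**Assumption 4.** As $n\to\infty$, we have $\gamma_n\to0$ and $n\gamma_n\to\infty$.

We have written out two conventions that [1] uses without stating. One is that $\mathcal S$ is an interval: the proofs of [1, Lemmas 8 and 9] apply Taylor's formula along segments in $s$. The other is $B<\infty$: the same proofs treat this very integral as bounded. Appendix B shows that the theorem is false if either convention is dropped. It also extends our proof to finite unions of separated intervals.

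Define
$$
\gamma_0=\frac{\ell}{5\sigma},\qquad
B_1=\frac{6U_p}{\ell}+\frac{B\ell}{6},\qquad
C_0=\frac{(4B+8U_pB_1)\sigma^2}{L_p},\qquad
c=C_0+8+42\sqrt{\frac M{L_p}}.
$$
These constants do not depend on $n$, $m$, $h$ or $\mathcal V$. Part 2 of the next theorem is [1, Theorem 4].

**Theorem 1 (Convergence of the EIPM estimator).** *Let $h$ be a measurable encoder, and let Assumptions 1–3 hold.*

1. *Let $n\ge2$, $0<\gamma\le\gamma_0$, $\eta>0$ and $0<\alpha<1$. With probability at least $1-\alpha$,*
$$
\Big|\widehat{\mathrm{EIPM}}{}^{\gamma}_{\mathcal V}(\boldsymbol Z;S)-\mathrm{EIPM}_{\mathcal V}(\boldsymbol Z;S)\Big|
\le C_0\gamma^2+8\eta+24\sqrt{\frac{M\log\big(6n\,\mathcal N(\eta,\mathcal V)/\alpha\big)}{L_p\,n\gamma}}.
\tag{1}
$$

2. *Let Assumption 4 hold as well, and put*
$$
\epsilon_n=\gamma_n^2+\frac{\log n}{\sqrt{n\gamma_n}}\Big(1+\log\mathcal N\big(\sqrt{\gamma_n/n},\mathcal V\big)\Big)^{1/2}.
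$$
*For all sufficiently large $n$, with probability at least $1-4/n$,*
$$
\Big|\widehat{\mathrm{EIPM}}{}^{\gamma_n}_{\mathcal V}(\boldsymbol Z;S)-\mathrm{EIPM}_{\mathcal V}(\boldsymbol Z;S)\Big|<c\,\epsilon_n.
$$

Table 1 shows how the two lemmas of Appendix A replace the steps of the original proof.

**Table 1.** Comparison of the two proofs.

| Source of error | Proof in [1] | Proof here |
|---|---|---|
| Denominator of $\widehat Q_i$ | Moment expansions and Bernstein's inequality for a density estimator | No separate step |
| Numerator of $\widehat Q_i$ | A second Bernstein bound | Lemma 3 |
| Marginal law $\widehat P_i$ | Hoeffding's inequality | Lemma 3, unit weights |
| Average over $i$ | Hoeffding's inequality | Lemma 3, unit weights |
| Bias | Two derivatives of a quotient, and expansions of its numerator and denominator | Lemma 4, one expansion |

**Remark 1.** The proof in [1] asserts a bias of order $\gamma^2$ uniformly in $s$, which fails near the endpoints. For example, let $S$ be uniform on $[0,1]$, let $Z$ given $S=s$ be Bernoulli with mean $s$, and take $k=\frac12\mathbf 1_{[-1,1]}$. For $0\le s\le\gamma\le\frac12$, smoothing changes the conditional mean from $s$ to $(s+\gamma)/2$. Lemma 4 shows that the order $\gamma^2$ is nevertheless correct on average.

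**Remark 2.** The free radius in (1) matters for large classes. Suppose that $\log\mathcal N(\eta,\mathcal V)\asymp\eta^{-a}$ for some $a>0$. Taking $\gamma=n^{-1/(2a+5)}$, $\eta=\gamma^2$ and $\alpha=4/n$ gives the rate $n^{-2/(2a+5)}$. When $a\ge2$, the quantity $\epsilon_n$ does not tend to zero for any bandwidth sequence.

### 3.2 Guarantees for a learned encoder

In FRL the encoder is chosen from the data, so the bound is needed simultaneously over a class $\mathcal H$ of measurable encoders. Fix a norm on $\mathbb R^m$, and cover $\mathcal H$ in the distance $\sup_{\boldsymbol x}\|h(\boldsymbol x)-h'(\boldsymbol x)\|$. Let $\mathcal H(\delta)$ be the set of $h\in\mathcal H$ whose EIPM is at most $\delta$. Define $\widehat{\mathcal H}(\delta)$ in the same way from the estimator with bandwidth $\gamma_n$. The next statement is [1, Theorem 5].

**Theorem 2 (Comparison of the fairness constraints).** *Let Assumptions 1–4 hold, and let every $v\in\mathcal V$ be $L$-Lipschitz, where $L>0$. Put $\eta_n=\frac12\sqrt{\gamma_n/n}$ and*
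$$
\epsilon_n'=\gamma_n^2+\frac{\log n}{\sqrt{n\gamma_n}}\Big(1+\log\mathcal N(\eta_n,\mathcal V)+\log\mathcal N(\eta_n/L,\mathcal H)\Big)^{1/2}.
$$
*For all sufficiently large $n$, with probability at least $1-4/n$,*
$$
\mathcal H(\delta-c\epsilon_n')\subseteq\widehat{\mathcal H}(\delta)\subseteq\mathcal H(\delta+c\epsilon_n')\qquad\text{for every }\delta>0.
$$

## 4 Discussion

The proof separates the roles of the assumptions. The random error requires only bounded discriminators, bounded weights and a lower bound on the expected weight. Smoothness enters only through the bias. Since we bound the bias in total variation on the input space, its constant is the same for every encoder and every class of discriminators.

We do not claim that (1) is optimal. The proof uses a single cover of $\mathcal V$ and ignores cancellation between sample points. An argument that exploits chaining or this cancellation might give faster rates, at the price of a longer proof.

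## Appendix A: Proof for main theorems

### A.1 Additional notation and technical lemmas

Fix $0<\gamma\le\gamma_0$. Let $T$ have density $k$ and be independent of $S$, so that $\mathbb ET=0$ and $\mathbb ET^2=\sigma^2$. Set $p(\boldsymbol x,s)=0$ for $s\notin\mathcal S$, and define two functions on $\mathcal X$ by
$$
f_s=p(\cdot,s),\qquad g_s=\mathbb E_Tf_{s+\gamma T}.
$$
Write $\|\cdot\|_1$ for the norm of $L^1(\mu)$. Then $\|f_s\|_1=p(s)$ for almost every $s\in\mathcal S$.

For each $s\in\mathcal S$, at least one of the points $s\pm\ell/3$ lies in $\mathcal S$. The symmetry of $T$ and Chebyshev's inequality therefore give
$$
a_s:=\mathbb P(s+\gamma T\in\mathcal S)\ge\tfrac12\,\mathbb P(\gamma|T|\le\ell/3)\ge\tfrac14,
\qquad
\|g_s\|_1\ge L_pa_s\ge L_p/4.
\tag{A.1}
$$

The law $P_s$ is the image under $h$ of the density $f_s/\|f_s\|_1$. Let $Q_s$ be the image under $h$ of the density $g_s/\|g_s\|_1$. For every bounded measurable $v$, a change of variables gives
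$$
\mathbb E\Big[k\Big(\frac{S-s}{\gamma}\Big)v(\boldsymbol Z)\Big]=\gamma\int(v\circ h)\,g_s\,d\mu=\gamma\|g_s\|_1\,Q_sv.
\tag{A.2}
$$

**Lemma 3 (Weighted means).** *Let $(W_j,Y_j)$, $1\le j\le r$, be independent copies of a pair $(W,Y)\in[0,1]\times[-1,1]$. Suppose that $w:=\mathbb EW>0$, and put $\theta=\mathbb E[WY]/w$. For $0<t\le1$, with probability at least $1-2e^{-rwt^2/8}$,*
$$
\sum_jW_j>0\qquad\text{and}\qquad\bigg|\frac{\sum_jW_jY_j}{\sum_jW_j}-\theta\bigg|<t.
$$

*Proof.* Put $\xi=W(Y-\theta-t)$. Then $\xi\le2$ and $\mathbb E\xi=-wt$. Since $W^2\le W$,
$$
\mathbb E\xi^2\le\mathbb E\big[W(Y-\theta-t)^2\big]=\mathbb E[WY^2]+w(t^2-\theta^2)\le2w.
$$
The inequality $e^x\le1+x+x^2$, valid for $x\le1$, gives
$$
\mathbb Ee^{t\xi/4}\le1-\frac{wt^2}4+\frac{wt^2}8\le e^{-wt^2/8}.
$$
By Markov's inequality and independence, $\sum_jW_j(Y_j-\theta-t)\ge0$ has probability at most $e^{-rwt^2/8}$. Apply the same bound to $-Y$. Outside the two exceptional events, $|\sum_jW_j(Y_j-\theta)|<t\sum_jW_j$, which gives both assertions. ∎

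**Lemma 4 (Average bias).** *Under Assumptions 1–3, $\mathbb E\|Q_S-P_S\|_{\mathcal V}\le C_0\gamma^2$.*

*Proof.* For $s\in\mathcal S$ and $u\in\mathbb R$, put $f_s'=\partial_sp(\cdot,s)$ and
$$
R(s,u)=f_{s+u}-\mathbf 1\{s+u\in\mathcal S\}\,f_s-uf_s'.
$$
If $s+u\in\mathcal S$, Taylor's formula with integral remainder, integrated over $\boldsymbol x$, gives $\|R(s,u)\|_1\le Bu^2/2$. Taking $u=\ell/3$ or $u=-\ell/3$ in this bound shows that $\|f_s'\|_1\le B_1$ for almost every $s$. If $s+u\notin\mathcal S$, then $R(s,u)=-uf_s'$. Since $\mathbb P(S+u\notin\mathcal S)\le U_p|u|$, the two cases give
$$
\mathbb E\|R(S,u)\|_1\le(B/2+U_pB_1)\,u^2\qquad\text{for every }u\in\mathbb R.
\tag{A.3}
$$

For nonzero vectors $f,g$ in a normed space,
$$
\bigg\|\frac g{\|g\|}-\frac f{\|f\|}\bigg\|
=\frac1{\|g\|}\bigg\|g-f+\big(\|f\|-\|g\|\big)\frac f{\|f\|}\bigg\|
\le\frac{2\|g-f\|}{\|g\|}.
$$
Apply this to $g=g_s$ and $f=a_sf_s$. Their difference is $\mathbb E_TR(s,\gamma T)$, because $\mathbb ET=0$. Using $|v|\le1$ and (A.1), we obtain, for almost every $s\in\mathcal S$,
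$$
\|Q_s-P_s\|_{\mathcal V}
\le\bigg\|\frac{g_s}{\|g_s\|_1}-\frac{f_s}{\|f_s\|_1}\bigg\|_1
\le\frac8{L_p}\,\mathbb E_T\|R(s,\gamma T)\|_1.
$$
Average over $S$ and use (A.3) with $u=\gamma T$. ∎

### A.2 Proof for Theorem 1

*Proof.* 1) Put
$$
N=\mathcal N(\eta,\mathcal V),\qquad
t=8\sqrt{\frac{M\log(6nN/\alpha)}{L_p\,n\gamma}},\qquad
D(s)=\|Q_s-P\|_{\mathcal V}\in[0,2].
$$
The right side of (1) is $C_0\gamma^2+8\eta+3t$, and the left side is at most $2$. We may thus assume that $N<\infty$ and $t\le1$.

Choose one member of $\mathcal V$ from each ball of a minimal cover, and call the resulting set $\mathcal V_0$. Every $v\in\mathcal V$ is within $2\eta$ of a member of $\mathcal V_0$. Hence any two laws satisfy
$$
\|Q-Q'\|_{\mathcal V}\le\max_{v\in\mathcal V_0}|Qv-Q'v|+4\eta.
\tag{A.4}
$$

Apply Lemma 3 with the following choices. The first two rows are used for every $i\le n$ and every $v\in\mathcal V_0$, and the first is applied conditionally on $S_i$.

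| Indices | $W_j$ | $Y_j$ | Weighted mean | $\theta$ |
|---|---|---|---|---|
| $j\ne i$ | $k((S_j-S_i)/\gamma)/M$ | $v(\boldsymbol Z_j)$ | $\widehat Q_iv$ | $Q_{S_i}v$ |
| $j\ne i$ | $1$ | $v(\boldsymbol Z_j)$ | $\widehat P_iv$ | $Pv$ |
| $j\le n$ | $1$ | $D(S_j)-1$ | $\frac1n\sum_jD(S_j)-1$ | $\mathbb ED(S)-1$ |

In the first row, (A.2) gives the stated $\theta$ and $w=\gamma\|g_{S_i}\|_1/M$, so $L_p\gamma/(4M)\le w\le1$ by (A.1). In the other rows $w=1$. Since $r\ge n/2$ throughout, each application fails with probability at most
$$
2\exp\Big(-\frac{L_p\,n\gamma\,t^2}{64M}\Big)=\frac{\alpha}{3nN}.
$$
There are at most $2nN+1\le3nN$ applications. With probability at least $1-\alpha$, every weighted mean is therefore within $t$ of its $\theta$. On this event, the reverse triangle inequality and (A.4) give
$$
\begin{aligned}
\Big|\widehat{\mathrm{EIPM}}{}^{\gamma}_{\mathcal V}(\boldsymbol Z;S)-\mathbb ED(S)\Big|
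&\le\frac1n\sum_i\Big(\|\widehat Q_i-Q_{S_i}\|_{\mathcal V}+\|\widehat P_i-P\|_{\mathcal V}\Big)
+\bigg|\frac1n\sum_iD(S_i)-\mathbb ED(S)\bigg|\\
&\le8\eta+3t.
\end{aligned}
\tag{A.5}
$$
Finally, Lemma 4 gives
$$
|\mathbb ED(S)-\mathrm{EIPM}_{\mathcal V}(\boldsymbol Z;S)|\le\mathbb E\|Q_S-P_S\|_{\mathcal V}\le C_0\gamma^2.
$$
This proves (1).

2) Let $n\ge5$ be so large that $\gamma_n\le\min(1,\gamma_0)$. Take $\alpha=4/n$ and $\eta=\sqrt{\gamma_n/n}$ in (1), assuming as we may that $N<\infty$. Then $\gamma_n^2\le\epsilon_n$, $\eta\le(n\gamma_n)^{-1/2}\le\epsilon_n$, and
$$
\log(3n^2N/2)\le3(\log n)^2(1+\log N).
$$
The right side of (1) is thus at most $\big(C_0+8+24\sqrt{3M/L_p}\big)\epsilon_n<c\,\epsilon_n$. ∎

### A.3 Proof for Theorem 2

*Proof.* We may assume that $N=\mathcal N(\eta_n,\mathcal V)$ and $N'=\mathcal N(\eta_n/L,\mathcal H)$ are finite. Choose at most $N'$ members of $\mathcal H$ such that every $h\in\mathcal H$ is within $2\eta_n/L$ of one of them. Replacing $h$ by that member changes each $v\circ h$ by at most $2\eta_n$ and leaves the weights unchanged. It therefore changes EIPM and its estimator by at most $4\eta_n$ each.

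Apply (1) to each chosen encoder, with $\eta=\eta_n$ and $\alpha=4/(nN')$. With probability at least $1-4/n$, the estimation error of every $h\in\mathcal H$ is at most
$$
C_0\gamma_n^2+16\eta_n+24\sqrt{\frac{M\log(3n^2NN'/2)}{L_p\,n\gamma_n}}\le c\,\epsilon_n'.
$$
The last inequality is the calculation in part 2 above, with $NN'$ in place of $N$. Both inclusions follow. ∎

## Appendix B: Details on the assumptions

This appendix is not used in the proofs above.

### B.1 Why the two conventions cannot be dropped

Let $S$ be uniform on $[-1,1]$, and let $Z=A\operatorname{sign}(S)$, where $A$ is an independent Bernoulli variable with mean $1/2$. Let $\mathcal V$ consist of the function $v(z)=z$ on $\{-1,0,1\}$, and take $k=\frac12\mathbf 1_{[-1,1]}$. Then $Pv=0$ and $P_sv=\operatorname{sign}(s)/2$, so EIPM equals $1/2$. For $\gamma\le1/2$, however,
$$
D(s)=\tfrac12\min(|s|/\gamma,1),\qquad\mathbb ED(S)=\tfrac12-\tfrac\gamma4.
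$$

The proof of (A.5) uses no smoothness, so that bound applies here. Take $\gamma_n=n^{-1/5}$, $\eta=1/n$ and $\alpha=4/n$. For large $n$, the estimation error is at least $n^{-1/5}/8$ with probability at least $1-4/n$. Since $\epsilon_n=n^{-2/5}(1+\log n)$, the conclusion of [1, Theorem 4] fails for every constant $c$.

This law of $(Z,S)$ can be realized in two ways, with $\mu$ the counting measure in both.

**Without the interval convention.** Take $\mathcal S=[-1,1]\setminus\{0\}$, $X=Z$ and $h$ the identity. Each $p(x,\cdot)$ is locally constant on $\mathcal S$, so $B=0$. All the assumptions hold except that $\mathcal S$ is not an interval.

**Without the condition $B<\infty$.** Take $\mathcal S=[-1,1]$. Choose a smooth partition of unity $(\psi_j)_{j\in\mathbb Z\setminus\{0\}}$ on $\mathbb R\setminus\{0\}$, where $\psi_j$ has compact support in the open half-line with the sign of $j$. Let $X$ be integer-valued, with
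$$
p(0,s)=\tfrac14,\qquad p(j,s)=\tfrac14\psi_j(s)\quad(j\ne0),
$$
and take $h=\operatorname{sign}$. Each $p(j,\cdot)$ is smooth and has a bounded second derivative. All the assumptions hold except $B<\infty$.

### B.2 Extension to several intervals

Suppose that $\mathcal S$ is a union of $J$ intervals, each of length at least $\ell>0$, at mutual distances at least $\rho>0$. The bounds (A.1) and $\|f_s'\|_1\le B_1$ hold as before, by working in the interval that contains $s$. If $s$ and $s+u$ lie in different intervals, then $|u|\ge\rho$. For almost every such $s$,
$$
\|R(s,u)\|_1\le2U_p+B_1|u|\le\big(2U_p/\rho^2+B_1/\rho\big)u^2.
$$
Moreover, $\mathbb P(S+u\notin\mathcal S)\le JU_p|u|$. Hence (A.3) holds with a larger constant, and Theorems 1 and 2 remain valid after enlarging $C_0$ and $c$.
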